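\documentclass[11pt]{article}
\usepackage{fullpage,setspace}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\setstretch{1.25}
\title{On an elementary proof of the asymptotic independence of\\ Chatterjee's and classical rank correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2024, arXiv:2406.16859) showed that, for independent continuous variables, Spearman's correlation and the two directional versions of Chatterjee's correlation have independent normal limits. The same holds with Kendall's or the quadrant correlation in place of Spearman's. That proof combines an asymptotic representation by uniform variables, a central limit theorem for interaction graphs, and several cross-covariance calculations. This note gives a proof that needs none of the three. We cut the sequence of ranks into short blocks and sort each block. Up to negligible errors, one Chatterjee correlation is determined by the orderings that sorting erases, and the other two statistics are determined by the sorted sequence. These two pieces of information are exactly independent. The only central limit theorem required is the one for sums of bounded independent variables.
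\end{abstract}

\section{Introduction}
Suppose that $(X_{1},Y_{1}),\dots,(X_{n},Y_{n})$ are independent copies of a pair $(X,Y)$ with continuous marginal distributions. We study the joint behavior of several rank correlations under the null hypothesis
\begin{equation*}
H_{0}: X\perp Y.
\end{equation*}
List the observations in increasing order of $X$, and let $R_{i}$ be the $Y$-rank of the $i$th observation in the list. Under $H_{0}$, $R=(R_{1},\dots,R_{n})$ is a uniform random permutation of $\{1,\dots,n\}$. The correlation of Chatterjee (2021) \cite{chatterjee} is
\begin{equation*}
\xi_{n}(X,Y)=\xi_{n}(R)=1-\frac{3}{n^{2}-1}\sum_{i=1}^{n-1}|R_{i+1}-R_{i}|,
\end{equation*}
and the Spearman, Kendall and quadrant correlations are
\begin{align*}
S_{n}(R)&=\frac{12}{n(n^{2}-1)}\sum_{i=1}^{n}iR_{i}-\frac{3(n+1)}{n-1},\\
\tau_{n}(R)&=\frac{2}{n(n-1)}\sum_{i<j}\sgn(R_{j}-R_{i}),\\
Q_{n}(R)&=\frac{1}{n}\sum_{i=1}^{n}\sgn\left(i-\frac{n+1}{2}\right)\sgn\left(R_{i}-\frac{n+1}{2}\right).
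\end{align*}
Exchanging $X$ and $Y$ replaces $R$ by its inverse. The last three statistics are unaffected, whereas $\xi_{n}(Y,X)=\xi_{n}(R^{-1})$ usually differs from $\xi_{n}(X,Y)$. The following univariate null limits are classical (short proofs are recalled in Appendix A.5):
\begin{equation}\label{classical}
\sqrt{n}S_{n}\xrightarrow{d}N(0,1),\qquad \sqrt{n}\tau_{n}\xrightarrow{d}N(0,4/9),\qquad \sqrt{n}Q_{n}\xrightarrow{d}N(0,1).
\end{equation}

The null behavior of $\xi_{n}(X,Y)$ alone is also well understood. Chao et al.\ (1993) proved the asymptotic normality of the underlying oscillation statistic by the method of moments \cite{chao}, and Angus (1995) did so by a coupling with uniform variables \cite{angus}. Chhaibi et al.\ (2026) developed a martingale approach that allows dependence between $X$ and $Y$ \cite{chhaibi}. Calibrating a combined test, however, requires a joint limit. Zhang obtained this limit for $\xi_{n}(X,Y)$ and $\xi_{n}(Y,X)$ in \cite{Zhang23}, for $\xi_{n}(X,Y)$ and $S_{n}$ in \cite{Zhang24}, and for both Chatterjee correlations together with any one of $S_{n}$, $\tau_{n}$ and $Q_{n}$ in \cite{ZhangExt}.

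The difficulty is that $R$ and $R^{-1}$ must be handled at the same time. The proof in \cite{ZhangExt}, which is the only one we know for the trivariate limit, has three parts. First, the ranks are replaced by uniform variables through Angus's representation. Second, linear combinations of the resulting sums are shown to be asymptotically normal by the interaction graph theorem of Chatterjee (2008), a form of Stein's method \cite{clt}. Third, the cross-covariances are calculated separately. Chatterjee \& Diaconis (2017) had used interaction graphs for the related problem of descents in $R$ and $R^{-1}$ \cite{CD}. That problem also has solutions by generating functions \cite{vatutin} and by martingales \cite{fredes}, which rely on exact identities for descents.

Here we obtain the independence directly from a product decomposition of $R$. Section 2 describes the decomposition and states Theorems 1 and 2 of \cite{ZhangExt}, which follow from it with no additional assumptions. Section 3 discusses the scope of the argument and the origin of its ingredients. Complete proofs are in the Appendix.

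\section{Method}
\subsection{Sorting within blocks}
Let $b=\lfloor n^{1/3}\rfloor$ and $m=\lfloor n/b\rfloor$. Divide the positions $1,\dots,n$ into $m$ consecutive blocks, where the first $m-1$ blocks have length $b$ and the last takes the remaining positions. Every block then has length between $b$ and $2b$. We use only that $b\rightarrow\infty$ and $b=o(\sqrt{n})$.

Let $R^{*}$ be the permutation obtained by sorting the entries of $R$ increasingly within each block. Let $\sigma_{j}$ be the sequence of relative ranks of the entries of $R$ in block $j$, and write $\sigma=(\sigma_{1},\dots,\sigma_{m})$. For example, with blocks of length three,
\begin{equation*}
R=(5,1,3\mid 4,6,2)\quad\mbox{gives}\quad R^{*}=(1,3,5\mid 2,4,6),\quad \sigma_{1}=(3,1,2),\quad \sigma_{2}=(2,3,1).
\end{equation*}
Any block-sorted permutation, together with any choice of orderings for its blocks, comes from exactly one $R$. Thus $R\mapsto(R^{*},\sigma_{1},\dots,\sigma_{m})$ is a bijection onto a product set, and under $H_{0}$,
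\begin{equation}\label{indep}
R^{*},\sigma_{1},\dots,\sigma_{m}\mbox{ are independent, and each }\sigma_{j}\mbox{ is a uniform permutation.}
\end{equation}

To compare Chatterjee correlations of different lengths, we define, for a permutation $\pi$ of $\{1,\dots,k\}$,
\begin{equation}\label{W}
W(\pi)=\sum_{i=1}^{k-1}\left(1-\frac{3|\pi_{i+1}-\pi_{i}|}{k+1}\right).
\end{equation}
Each summand is at most $2$ in absolute value, and $W(R)=(n-1)\xi_{n}(X,Y)$. Our first lemma records the mean and asymptotic variance. Both are known (see \cite{Zhang23} for the exact variance), and a brief derivation is given in Appendix A.1.

\begin{Lem}\label{lem1}
For a uniform permutation $R$ of $\{1,\dots,n\}$, $E[W(R)]=0$ and $V[W(R)]/n\rightarrow 2/5$.
\end{Lem}

The next two lemmas, proved in Appendices A.2 and A.3, assign each statistic to one side of the decomposition. The first says that $\xi_{n}(X,Y)$ is nearly a function of $\sigma$.

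\begin{Lem}\label{lem2}
Let $A_{n}=\sum_{j=1}^{m}W(\sigma_{j})$. Under $H_{0}$,
\begin{equation*}
\sqrt{n}\xi_{n}(X,Y)-\frac{A_{n}}{\sqrt{n}}\xrightarrow{p}0\qquad\mbox{and}\qquad\frac{A_{n}}{\sqrt{n}}\xrightarrow{d}N(0,2/5).
\end{equation*}
\end{Lem}

The second is deterministic. It says that all the other statistics, including $\xi_{n}(Y,X)$, are nearly functions of $R^{*}$.

\begin{Lem}\label{lem3}
Let $f(R)$ be any of $\xi_{n}(R^{-1})$, $S_{n}(R)$, $\tau_{n}(R)$ and $Q_{n}(R)$. For every permutation $R$ of length $n\geq 2$,
\begin{equation*}
|f(R)-f(R^{*})|\leq\frac{12b}{n-1}=o(1/\sqrt{n}).
\end{equation*}
\end{Lem}

\subsection{The symmetric Chatterjee-Spearman test}
By (\ref{indep}) and Lemmas \ref{lem2} and \ref{lem3}, $\xi_{n}(X,Y)$ is asymptotically independent of the pair $[S_{n},\xi_{n}(Y,X)]$. Exchanging $X$ and $Y$ then separates the two members of this pair. This yields the main theorem (details in Appendix A.4).

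\begin{Thm}[Theorem 1 in \cite{ZhangExt}]\label{thm1}
Under $H_{0}$, as $n\rightarrow\infty$,
\begin{equation*}
\sqrt{n}\,\big[S_{n},~\xi_{n}(X,Y),~\xi_{n}(Y,X)\big]^{T}\xrightarrow{d}N\big[\mathbf{0},~\mathrm{diag}(1,~2/5,~2/5)\big].
\end{equation*}
\end{Thm}

In particular, the symmetric max-type test of \cite{ZhangExt} can be calibrated by the limit
\begin{equation}\label{pvalue}
P\left(\sqrt{n}\max\left\{|S_{n}|,\sqrt{5/2}\,\xi_{n}(X,Y),\sqrt{5/2}\,\xi_{n}(Y,X)\right\}>z\right)\rightarrow 1-\Phi^{2}(z)[2\Phi(z)-1]
\end{equation}
for $z\geq 0$, with $\Phi$ the standard normal distribution function.

\subsection{Other rank correlations}
Spearman's correlation enters the proof only through its symmetry, its marginal limit and Lemma \ref{lem3}. The same argument therefore covers Kendall's and the quadrant correlations.

\begin{Thm}[Theorem 2 in \cite{ZhangExt}]\label{thm2}
Under $H_{0}$, as $n\rightarrow\infty$,
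\begin{align*}
\sqrt{n}\,\big[\tau_{n},~\xi_{n}(X,Y),~\xi_{n}(Y,X)\big]^{T}&\xrightarrow{d}N\big[\mathbf{0},~\mathrm{diag}(4/9,~2/5,~2/5)\big],\\
\sqrt{n}\,\big[Q_{n},~\xi_{n}(X,Y),~\xi_{n}(Y,X)\big]^{T}&\xrightarrow{d}N\big[\mathbf{0},~\mathrm{diag}(1,~2/5,~2/5)\big].
\end{align*}
\end{Thm}

Accordingly, (\ref{pvalue}) remains true when $|S_{n}|$ is replaced by $3|\tau_{n}|/2$ or by $|Q_{n}|$.

\section{Discussion and conclusions}
The block decomposition explains why the limits are independent. The statistic $\xi_{n}(X,Y)$ measures the arrangement of observations that are close in $X$, and the remaining statistics barely react to that arrangement. Once this is made precise, no covariance between two different correlations has to be calculated, and no central limit theorem for dependent variables is needed. Normality of the classical statistic plays no role either. In Appendix A.4, $\sqrt{n}S_{n}$ may be replaced by any statistic $T_{n}(R)=T_{n}(R^{-1})$ that converges in distribution and satisfies $T_{n}(R)-T_{n}(R^{*})\xrightarrow{p}0$.

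The individual tools are standard. The bijection behind (\ref{indep}) is the parabolic factorization of a permutation (Section 2.4 of \cite{BB}). Cutting a sum into blocks and discarding the terms between them goes back to Bernstein \cite{bernstein}, and the comparison of variances in Lemma \ref{lem2} is the projection method of H\'{a}jek \cite{hajek68}. Jiang (2011) used the insensitivity of Spearman's and Kendall's statistics to small changes in a permutation to prove their asymptotic independence from its cycle structure \cite{jiang}. Ngou et al.\ (2026) used consecutive blocks to construct a different estimator of Chatterjee's population measure, which in our notation is a function of $R^{*}$ \cite{brace}. What we add, and have not seen elsewhere, is the separation of $\xi_{n}(X,Y)$ from $\xi_{n}(Y,X)$ and the classical correlations by means of $\sigma$ and $R^{*}$.

The argument has two limitations. It depends on the uniformity of $R$, so it does not address fixed alternatives. Also, we have not pursued a rate of convergence. Theorems \ref{thm1} and \ref{thm2} assert none, but the interaction graph method does supply a Wasserstein bound for the approximating sums used in \cite{ZhangExt}.

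\section*{Appendix}
We use the following case of Lindeberg's theorem. Suppose that, for each $n$, finitely many independent centered variables are bounded in absolute value by a constant $c_{n}\rightarrow 0$, and that the sum of their variances tends to $v>0$. Then their sum converges in distribution to $N(0,v)$.

We also use the mean of an order statistic. If $M_{1}<\cdots<M_{k}$ are the elements of a uniform $k$-subset of $\{1,\dots,n\}$, then
\begin{equation}\label{gaps}
E\left[\frac{|M_{r}-M_{s}|}{n+1}\right]=\frac{|r-s|}{k+1}.
\end{equation}
Indeed, the $k+1$ gaps in $0<M_{1}<\cdots<M_{k}<n+1$ are uniform over all positive integer vectors with sum $n+1$, so each gap has mean $(n+1)/(k+1)$.

\subsection*{A.1. Proof of Lemma \ref{lem1}}
Let $D_{ij}=|R_{i}-R_{j}|/(n+1)$. By (\ref{gaps}) with $k=2$, $E(D_{ij})=1/3$ for $i\neq j$, so $E[W(R)]=0$. For $n\geq 4$, put $v=V(D_{12})$, $c=\Cov(D_{12},D_{13})$ and $d=\Cov(D_{12},D_{34})$. Since $\sum_{i<j}D_{ij}$ is constant, its covariance with $D_{12}$ vanishes, that is,
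\begin{equation*}
v+2(n-2)c+\tfrac{1}{2}(n-2)(n-3)d=0.
\end{equation*}
Expanding the variance and using this identity to eliminate $d$, we get
\begin{equation*}
\tfrac{1}{9}V[W(R)]=(n-1)v+2(n-2)c+(n-2)(n-3)d=(n-3)v-2(n-2)c.
\end{equation*}
The bounded vector $(R_{1},R_{2},R_{3})/(n+1)$ converges in distribution to three independent $\mbox{Uniform}[0,1]$ variables $(U_{1},U_{2},U_{3})$. As $E[(U_{1}-U_{2})^{2}]=1/6$ and $E|u-U_{2}|=u^{2}-u+1/2$,
\begin{equation*}
v\rightarrow\frac{1}{6}-\frac{1}{9}=\frac{1}{18},\qquad c\rightarrow\int_{0}^{1}\left(u^{2}-u+\frac{1}{2}\right)^{2}du-\frac{1}{9}=\frac{1}{180}.
\end{equation*}
Hence $V[W(R)]/n\rightarrow 9(1/18-2/180)=2/5$. \qed

\subsection*{A.2. Proof of Lemma \ref{lem2}}
By (\ref{indep}) and Lemma \ref{lem1}, the variables $W(\sigma_{j})$ are independent and centered, and they are bounded by $4b=o(\sqrt{n})$. The block lengths are all at least $b\rightarrow\infty$ and add up to $n$, so Lemma \ref{lem1} also gives $E(A_{n}^{2})=2n/5+o(n)$. Lindeberg's theorem proves the second assertion.

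For the first, we compute $E[W(R)\mid\sigma]$. Suppose that positions $i$ and $i+1$ lie in the same block, of length $k$, and that $\sigma$ assigns them relative ranks $r$ and $s$. The set of values in this block is a uniform $k$-subset of $\{1,\dots,n\}$. It is a function of $R^{*}$, and hence is independent of $\sigma$. By (\ref{gaps}),
\begin{equation*}
E\left[1-\frac{3|R_{i+1}-R_{i}|}{n+1}~\Big|~\sigma\right]=1-\frac{3|r-s|}{k+1}.
\end{equation*}
By (\ref{W}), these terms add up to exactly $A_{n}$. The remaining terms of $W(R)$ join neighboring blocks, so
\begin{equation*}
E[W(R)\mid\sigma]=A_{n}+\Delta_{n},\qquad \Delta_{n}=\sum_{j=1}^{m-1}\varepsilon_{j},\qquad \varepsilon_{j}=E\left[1-\frac{3|R_{jb+1}-R_{jb}|}{n+1}~\Big|~\sigma\right].
\end{equation*}
Each $\varepsilon_{j}$ is centered and bounded by $2$. The pair $(R_{jb},R_{jb+1})$ is determined by $(R^{*},\sigma_{j},\sigma_{j+1})$, so (\ref{indep}) shows that $\varepsilon_{j}$ is a function of $(\sigma_{j},\sigma_{j+1})$ alone. Thus $E(\varepsilon_{j}\varepsilon_{l})=0$ for $|j-l|>1$, and $E(\Delta_{n}^{2})\leq 12m=o(n)$.

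Since $A_{n}$ is a function of $\sigma$, we have $E[W(R)A_{n}]=E(A_{n}^{2})+E(A_{n}\Delta_{n})$. Therefore
\begin{equation*}
E\left\{[W(R)-A_{n}]^{2}\right\}=E[W(R)^{2}]-E(A_{n}^{2})-2E(A_{n}\Delta_{n})=o(n),
\end{equation*}
because both second moments are $2n/5+o(n)$ and the last term is $o(n)$ by the Cauchy-Schwarz inequality. The first assertion follows from $\sqrt{n}\xi_{n}(X,Y)=\frac{n}{n-1}W(R)/\sqrt{n}$. \qed

\subsection*{A.3. Proof of Lemma \ref{lem3}}
Let $p=R^{-1}$, so that $p_{k}$ is the position of the value $k$. The four statistics equal $\xi_{n}(p)$, $S_{n}(p)$, $\tau_{n}(p)$ and $Q_{n}(p)$. Sorting keeps each value in its block, and so changes each $p_{k}$ by at most $2b$.
\begin{itemize}
\item Each $|p_{k+1}-p_{k}|$ changes by at most $4b$, so $\xi_{n}(p)$ changes by at most $12b/(n+1)$.
\item The sum $\sum_{k}kp_{k}$ changes by at most $bn(n+1)$, so $S_{n}(p)$ changes by at most $12b/(n-1)$.
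\item The sign of $p_{l}-p_{k}$ can change only if the values $k$ and $l$ share a block. There are at most $nb$ such pairs $k<l$, so $\tau_{n}(p)$ changes by at most $4b/(n-1)$.
\item The sign of $p_{k}-(n+1)/2$ can change only in a block $B$ with $\min B\leq(n+1)/2\leq\max B$. There is at most one such block, so $Q_{n}(p)$ changes by at most $4b/n$. \qed
\end{itemize}

\subsection*{A.4. Proof of Theorems \ref{thm1} and \ref{thm2}}
Let $C_{n}$ be $S_{n}$, $\tau_{n}$ or $Q_{n}$, and let $v_{C}$ be its limiting variance in (\ref{classical}). For fixed real $u,s,t$, consider the characteristic function
\begin{equation*}
\psi_{n}(u,s,t)=E\exp\left\{\mathrm{i}\sqrt{n}\left[uC_{n}(R)+s\xi_{n}(R)+t\xi_{n}(R^{-1})\right]\right\}.
\end{equation*}
By Lemmas \ref{lem2} and \ref{lem3}, this expectation changes by $o(1)$ if we replace $\sqrt{n}\xi_{n}(R)$ by $A_{n}/\sqrt{n}$, and $R$ by $R^{*}$ in the other two terms. It then factors, because $A_{n}$ and $R^{*}$ are independent. The factor involving $A_{n}$ tends to $e^{-s^{2}/5}$ by Lemma \ref{lem2}, and the other is $\psi_{n}(u,0,t)+o(1)$ by Lemma \ref{lem3}. Hence
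\begin{equation}\label{factor}
\psi_{n}(u,s,t)=e^{-s^{2}/5}\psi_{n}(u,0,t)+o(1).
\end{equation}
Since $R^{-1}$ is uniform and $C_{n}(R^{-1})=C_{n}(R)$, we have $\psi_{n}(u,0,t)=\psi_{n}(u,t,0)$. Applying (\ref{factor}) at $(u,t,0)$, and then (\ref{classical}), gives
\begin{equation*}
\psi_{n}(u,s,t)=e^{-(s^{2}+t^{2})/5}\psi_{n}(u,0,0)+o(1)\rightarrow\exp\left\{-\frac{1}{2}\left(v_{C}u^{2}+\frac{2}{5}s^{2}+\frac{2}{5}t^{2}\right)\right\}.
\end{equation*}
L\'{e}vy's continuity theorem now gives both theorems. \qed

\subsection*{A.5. The classical univariate limits}
For completeness, we recall the textbook proofs of (\ref{classical}); see \cite{HS} for the argument for linear rank statistics.

For Kendall's correlation, let $I_{k}=\#\{i<k:R_{i}>R_{k}\}$. The map $R\mapsto(I_{1},\dots,I_{n})$ is a bijection onto $\prod_{k=1}^{n}\{0,\dots,k-1\}$, so the $I_{k}$ are independent and uniform. Consequently
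\begin{equation*}
\sqrt{n}\tau_{n}=\sum_{k=1}^{n}\frac{2(k-1-2I_{k})}{\sqrt{n}(n-1)}
\end{equation*}
is a sum of independent centered terms bounded by $2/\sqrt{n}$. Its variance is $4\sum_{k}(k^{2}-1)/[3n(n-1)^{2}]\rightarrow 4/9$, and Lindeberg's theorem applies.

For Spearman's correlation take $\phi(x)=\sqrt{12}(x-1/2)$, and for the quadrant correlation take $\phi(x)=\sgn(x-1/2)$. Put $a_{i}=\phi(i/(n+1))$, so that $\sum_{i}a_{i}=0$ and $\sum_{i}a_{i}^{2}/n\rightarrow 1$. Up to a factor tending to $1$, $\sqrt{n}S_{n}$ and $\sqrt{n}Q_{n}$ are the corresponding sums $n^{-1/2}\sum_{i}a_{i}a_{R_{i}}$. Realize $R$ as the ranks of independent $\mbox{Uniform}[0,1]$ variables $U_{1},\dots,U_{n}$, and let $\delta_{i}=a_{R_{i}}-\phi(U_{i})$. By the law of large numbers, $R_{1}/(n+1)\rightarrow U_{1}$ almost surely, so $E(\delta_{1}^{2})\rightarrow 0$ by bounded convergence. Exchangeability of the $\delta_{i}$ and $\sum_{i}a_{i}=0$ give
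\begin{equation*}
E\left[\Big(\sum_{i}a_{i}\delta_{i}\Big)^{2}\right]=\left[E(\delta_{1}^{2})-E(\delta_{1}\delta_{2})\right]\sum_{i}a_{i}^{2}\leq 2E(\delta_{1}^{2})\sum_{i}a_{i}^{2}=o(n).
\end{equation*}
It therefore suffices to consider $n^{-1/2}\sum_{i}a_{i}\phi(U_{i})$, which converges to $N(0,1)$ by Lindeberg's theorem. \qed

\end{document}
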